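# Best Start, Worst Start: A Short Proof of the Convergence Theorem for DeepWalk

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk learns vertex embeddings from the pairs of vertices that occur close together in $N$ random walks of length $L$. Kloepfer, Aviles-Rivero and Heydecker showed that the frequencies of these pairs converge and satisfy a concentration bound with a bias term of order $1/L$, on directed and undirected graphs of any period. We give a shorter and more elementary proof that keeps all of their stated constants. First, we obtain the $1/L$ bound for every strongly connected graph from one inequality, which compares the best starting vertex with the worst. Second, we recover the spectral constant without distinguishing bipartite graphs. Third, we deduce almost sure convergence in the joint limit, uniformly in $N$, by cutting long walks into short ones. The proof needs no ergodic theorem, cyclic decomposition, stopping time or Poisson equation.

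## 1 Introduction

Random walks turn a graph into sequences of vertices, which a language model can then process like text. This is the principle of DeepWalk [2]. Its first stage counts how often two vertices occur within $T$ steps of each other, and its second stage fits an embedding to the counts. The counts are random, so one needs to know how they behave as the number $N$ and the length $L$ of the walks grow.

Kloepfer, Aviles-Rivero and Heydecker [1] answered this question. Their main theorem says that the relative frequency $M_{N,L}$ of a given pair converges almost surely to an explicit limit $\omega$, with

$$\mathbb P\big(|M_{N,L}-\omega|>\varepsilon\big)<2\exp\big(-2N(\varepsilon-U)^2\big)\qquad(\varepsilon>U).$$

Here $U=O(1/L)$ bounds the bias $|\mathbb E M_{N,L}-\omega|$. It is given explicitly for undirected graphs and for aperiodic directed graphs.

Most of the work in [1] concerns the bias, which is treated in four cases. The periodic directed case is the longest. It splits the graph into cyclic classes, applies the Markov chain convergence theorem to a power of the transition matrix on each class, and tracks remainders modulo the period. The limits are proved separately, from the ergodic theorem and the strong law of large numbers.

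**Contributions.** Our proof rests on the fact that delaying a sum of terms from $[0,1]$ by $k$ steps changes it by at most $k$, however long the sum is.

- We use this fact to bound the bias on every strongly connected graph by an explicit multiple of $1/(L-T)$. The proof is one displayed inequality. (Lemma 2)
- We recover the explicit constants of [1], and hence its concentration bound. The spectral constant improves slightly, and the parity condition for bipartite graphs disappears. (Lemma 3, Theorem 4)
- We derive almost sure convergence in both limits from the same estimates. (Theorem 1, Corollary 5)

Beyond the Markov property at fixed times, we use the Borel–Cantelli lemma and Hoeffding's inequality, which is proved in the Appendix. The spectral theorem for symmetric matrices enters only for the constant that is stated in terms of eigenvalues.

## 2 Related Work

**Theoretical Analyses of DeepWalk.** Qiu et al. [3] identified $\omega$ as the limit in probability as $L\to\infty$ on undirected non-bipartite graphs. A matrix Chernoff bound later gave a rate for aperiodic chains [4]. Harker and Bhaskara [5] study the optimisation stage on block models. The theorem considered here is due to [1], and we know of no other published proof of it in full.

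**Markov Chain Averages & Comparison to Our Proof.** It is classical that time averages of a finite irreducible chain have bias $O(1/n)$. Three known arguments could replace the cyclic decomposition in [1].

The closest to ours is that of Moulos [6], who compares two starting states by delaying one walk until it hits the other state. This is a form of shift-coupling [7], and the idea of delaying the sum comes from that line of work. His argument needs the strong Markov property and the finiteness of mean hitting times. We start at a vertex where the expected sum is largest. A deterministic delay along one path then suffices, and both ingredients drop out.

A second argument uses the Poisson equation, or equivalently the fundamental matrix [8], [9]. One shows by the maximum principle that harmonic functions are constant, deduces that the equation is solvable, and telescopes. We apply the maximum principle directly to the finite sum, so there is no equation to solve.

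A third argument is Doeblin's contraction, applied to an average of powers of the transition matrix [10, Ch. 2]. Our inequality is a relative of it that uses a single entry of a single power.

Kachaiev [11] recently gave a short proof of the sharp Hoeffding inequality for Markov chains. That inequality assumes an absolute spectral gap, which excludes periodic graphs.

Our remaining tools are standard. The eigenvector expansion is the one in [12], also used in [1]. That negative eigenvalues do no harm to time averages is familiar from [13]. Cutting a dependent sequence into blocks goes back to Bernstein.

## 3 Formal Description of DeepWalk

### 3.1 The Corpus

Let $G$ be a graph on a finite set $V$ with $|V|\ge2$, weights $w_{xy}\ge0$ and out-degrees $d_x=\sum_y w_{xy}>0$. The random walk $(X_j)_{j\ge0}$ has transition matrix $P_{xy}=w_{xy}/d_x$ and an arbitrary starting distribution $f$. We write $\mathbb E_s$ for expectation when $X_0=s$.

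Fix integers $L>T\ge1$ and put $n=L-T$. The algorithm samples $N$ independent walks $(X_0,\dots,X_{L-1})$. For each walk, each $0\le j<n$ and each $1\le r\le T$, it adds the pairs $(X_j,X_{j+r})$ and $(X_{j+r},X_j)$ to a multiset $\mathcal D$, the *corpus*. Thus $|\mathcal D|=2TNn$.

Fix a pair $(v,c)$, with multiplicity $m(v,c)$ in $\mathcal D$. Define the *score* of the window starting at time $j$ by

$$W_j=\frac1{2T}\sum_{r=1}^T\Big(\mathbf 1\{X_j=v,\,X_{j+r}=c\}+\mathbf 1\{X_j=c,\,X_{j+r}=v\}\Big)\in[0,1].$$

The relative frequency $M_{N,L}=m(v,c)/|\mathcal D|$ is then the mean of $N$ independent copies of

$$Y=\frac1n\sum_{j=0}^{n-1}W_j\in[0,1].$$

With $Q=\frac1{2T}\sum_{r=1}^TP^r$, the Markov property gives

$$\mathbb E W_j=(fP^j)_v\,Q_{vc}+(fP^j)_c\,Q_{cv}.\tag{1}$$

The results on $L\to\infty$ concern irreducible walks, as do the Markov chain theorems invoked in [1]. For these we assume that $G$ is strongly connected through edges of positive weight. We write $\pi$ for the stationary distribution and set

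$$\omega=\pi_vQ_{vc}+\pi_cQ_{cv}.\tag{2}$$

By (1), a walk started from $\pi$ has $\mathbb E W_j=\omega$ for every $j$.

### 3.2 The Vertex Representation

A matrix $p$ of pair frequencies defines an objective $F_p(Z)=\sum_{x,y}p_{xy}h_{xy}(Z)$ on embeddings $Z$, where the $h_{xy}$ are fixed functions. A deterministic optimiser $A$ returns the embedding $A(F_p)$. As in [1], multiplying the objective by a positive constant is taken not to affect $A$, so frequencies may be used in place of counts.

## 4 Theoretical Analysis

We treat $N\to\infty$ in Section 4.1, the joint limit in Section 4.2, and the embeddings in Section 4.3. We use the inequality of Hoeffding [14] and Azuma [15] in the following form.

**Hoeffding's inequality.** *Let $Y_1,\dots,Y_N$ take values in $[0,1]$. Suppose that, for constants $a$ and $U\ge0$, we have $|\mathbb E[Y_i\mid Y_1,\dots,Y_{i-1}]-a|\le U$ almost surely for each $i$. Then, for $\varepsilon>U$,*

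$$\mathbb P\Big(\Big|\frac1N\sum_{i=1}^NY_i-a\Big|>\varepsilon\Big)<2\exp\big(-2N(\varepsilon-U)^2\big).\tag{3}$$

### 4.1 Convergence for Walks of Fixed Length

**Theorem 1 (Convergence as $N\to\infty$).** *On any graph, for every $L>T$ and $\varepsilon>0$,*

$$\mathbb E M_{N,L}=\mathbb EY=\frac1n\sum_{j=0}^{n-1}\Big((fP^j)_vQ_{vc}+(fP^j)_cQ_{cv}\Big)$$

*and*

$$\mathbb P\big(|M_{N,L}-\mathbb EY|>\varepsilon\big)<2e^{-2N\varepsilon^2}.$$

*Moreover, $M_{N,L}\to\mathbb EY$ almost surely as $N\to\infty$. If $f=\pi$, this limit is $\omega$.*

*Proof.* Average (1) over $j$, and apply (3) with $a=\mathbb EY$ and $U=0$. The bound is summable in $N$, so Borel–Cantelli gives the almost sure convergence. The last claim follows from (2). ∎

### 4.2 Convergence Rates and the Joint Limit

From now on $G$ is strongly connected. Let $k(x,y)$ be the number of edges in a shortest path from $x$ to $y$, with $k(x,x)=0$. Then $(P^{k(x,y)})_{xy}>0$, so

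$$\kappa=\max_{x,y}\frac{k(x,y)}{(P^{k(x,y)})_{xy}}$$

is a finite constant that depends only on the graph.

**Lemma 2 (Bias on Any Strongly Connected Graph).** *For every starting distribution and every $L>T$,*

$$|\mathbb EY-\omega|\le\frac{\kappa}{L-T}.\tag{4}$$

*Proof.* Put $g(s)=\mathbb E_s[W_0+\dots+W_{n-1}]$. Let $g$ be largest at $x$ and smallest at $y$, and let $k=k(x,y)$. By the Markov property, $(P^kg)(x)=\mathbb E_x[W_k+\dots+W_{k+n-1}]$. Since $g(x)-g(z)\ge0$ for every $z$,

$$(P^k)_{xy}\big(g(x)-g(y)\big)\le\sum_z(P^k)_{xz}\big(g(x)-g(z)\big)=\mathbb E_x\sum_{j=0}^{k-1}(W_j-W_{n+j})\le k.\tag{5}$$

All values of $g$ therefore lie in an interval of length $\kappa$. So do the two averages $\sum_sf_s\,g(s)=n\,\mathbb EY$ and $\sum_s\pi_s\,g(s)=n\omega$. ∎

This proves the $O(1/L)$ bias bound in all four cases of [1]. The next lemma serves only to recover the particular constants stated there. Write

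$$\Gamma(\theta)=1+\theta+\dots+\theta^{n-1},$$

which equals $(1-\theta^{L-T})/(1-\theta)$ for $\theta\ne1$.

**Lemma 3 (Explicit Constants).**

*(a) Let $G$ be undirected. Put $D=\operatorname{diag}(d_x)$, and let $0=\lambda_1\le\dots\le\lambda_{|V|}$ be the eigenvalues of $I-D^{1/2}PD^{-1/2}$. For every $\phi\ge\max\{0,1-\lambda_2\}$,*

$$|\mathbb EY-\omega|\le\frac{\Gamma(\phi)}{L-T}\;\mathbb E_{s\sim f}\big[d_s^{-1/2}\big]\Big(\sqrt{d_v}\,Q_{vc}+\sqrt{d_c}\,Q_{cv}\Big).\tag{6}$$

*(b) Let $C>0$ and $\alpha\in(0,1)$ satisfy $\|(P^j)_{s\cdot}-\pi\|_{\rm TV}\le C\alpha^j$ for all $s\in V$ and $j\ge0$. Then*

$$|\mathbb EY-\omega|\le\frac{C\,\Gamma(\alpha)}{L-T}\,\big(Q_{vc}+Q_{cv}\big).\tag{7}$$

*Proof.* Put $B_{sz}=\sum_{j=0}^{n-1}\big((P^j)_{sz}-\pi_z\big)$. By (1) and (2),

$$n(\mathbb EY-\omega)=\mathbb E_{s\sim f}\big[B_{sv}Q_{vc}+B_{sc}Q_{cv}\big].\tag{8}$$

In case (b), the triangle inequality gives $|B_{sz}|\le C\,\Gamma(\alpha)$, and (7) follows.

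In case (a), $\pi$ is proportional to $d$. The matrix $D^{1/2}PD^{-1/2}$ is symmetric and similar to the stochastic matrix $P$. It therefore has orthonormal eigenvectors $u_i$ with eigenvalues $1-\lambda_i\in[-1,1]$, and we may take $u_1=\sqrt\pi$. In the resulting expansion of $(P^j)_{sz}$, the term $i=1$ is $\pi_z$. Hence

$$B_{sz}=\sqrt{d_z/d_s}\,\sum_{i\ge2}\Gamma(1-\lambda_i)\,u_i(s)u_i(z).$$

For $\theta\in[-1,0]$ we have $0\le1-\theta^n\le1-\theta$, so $0\le\Gamma(\theta)\le1=\Gamma(0)$. On $[0,\infty)$ the function $\Gamma$ is nondecreasing. Thus $0\le\Gamma(1-\lambda_i)\le\Gamma(\phi)$ for all $i\ge2$. Since $\sum_iu_i(s)^2=1$ for every $s$, Cauchy–Schwarz gives $|B_{sz}|\le\sqrt{d_z/d_s}\,\Gamma(\phi)$. Substituting into (8) proves (6). ∎

The undirected bounds of [1] are (6) with

$$\phi=\max\{|1-\lambda_2|,\,|1-\lambda_{|V|}|\}\quad\text{or}\quad\phi=\max\{|1-\lambda_2|,\,|1-\lambda_{|V|-1}|\}.$$

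The first is used there for non-bipartite graphs, and the second for bipartite graphs with $L-T$ even. Both are at least $|1-\lambda_2|$, so both are admissible in (a). The aperiodic directed bound of [1] is (7), and the hypothesis of (b) is the defining property of its constants $C$ and $\alpha$. For periodic directed graphs, [1] states the order $O(1/L)$, which (4) supplies.

We can now prove the main theorem.

**Theorem 4 (Concentration in the Joint Limit).** *Let $U$ be any upper bound for $|\mathbb EY-\omega|$. In particular, $U$ may be the right-hand side of (4), or of (6) or (7) where these apply. For all $N\ge1$, $L>T$ and $\varepsilon>U$,*

$$\mathbb P\Big(\Big|\frac{m(v,c)}{|\mathcal D|}-\omega\Big|>\varepsilon\Big)<2\exp\big(-2N(\varepsilon-U)^2\big).$$

*Proof.* Apply (3), with $a=\omega$, to the $N$ independent copies of $Y$. ∎

Theorem 1 and Lemma 2 already give $\lim_{L\to\infty}\lim_{N\to\infty}M_{N,L}=\omega$ almost surely, which is the limit that the argument in [1] yields. Because Lemma 2 holds for every starting distribution, it also applies to the pieces of a single walk. This lets $N$ and $L$ grow in any manner.

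**Corollary 5 (Almost Sure Convergence in the Joint Limit).** *However the corpora for different $(N,L)$ are realised on a common probability space,*

$$\sup_{N\ge1}|M_{N,L}-\omega|\longrightarrow0\quad\text{almost surely as }L\to\infty.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and an integer $\ell>T$ with $(\kappa+T)/(\ell-T)\le\varepsilon$. For $L\ge\ell/\varepsilon$, cut each walk into $q=\lfloor L/\ell\rfloor$ consecutive pieces of $\ell$ vertices, discarding the remainder. List the $Nq$ pieces walk by walk, in time order. Let $Y_i$ be the mean score of the $\ell-T$ windows contained in piece $i$, and let $M'$ be the mean of the $Y_i$.

The mean $M'$ uses a subset of the scores that make up $M_{N,L}$. Scores lie in $[0,1]$, so the two means differ by at most the fraction omitted:

$$|M_{N,L}-M'|\le1-\frac{q(\ell-T)}{L-T}\le\frac{(L-q\ell)+qT}{L}\le\frac\ell L+\frac T\ell\le2\varepsilon.$$

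Given the earlier pieces, each piece is a walk of length $\ell$ with some starting distribution. By Lemma 2, inequality (3) applies to the $Y_i$ with $a=\omega$ and $U=\varepsilon$. Hence

$$\mathbb P\big(|M_{N,L}-\omega|>4\varepsilon\big)\le\mathbb P\big(|M'-\omega|>2\varepsilon\big)<2e^{-2Nq\varepsilon^2}\le2e^{-(N+\lfloor L/\ell\rfloor)\varepsilon^2}.$$

This is summable over all pairs $(N,L)$ with $L\ge\ell/\varepsilon$. By Borel–Cantelli, almost surely only finitely many of these pairs have error above $4\varepsilon$. Taking $\varepsilon=\frac12,\frac13,\dots$ completes the proof. ∎

### 4.3 Convergence of the Embeddings

The step from corpora to embeddings is the continuity argument of [1], which we include for completeness.

**Corollary 6 (Convergence of the Attained Objective).** *Assume, as in [1], that the $h_{xy}$ are bounded and that $F\mapsto F(A(F))$ is continuous in the uniform norm. If frequency matrices $p$ converge to $p^*$, then $F_p(A(F_p))\to F_{p^*}(A(F_{p^*}))$. In particular, this holds almost surely in the limits of Theorem 1 and Corollary 5.*

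*Proof.* We have

$$\|F_p-F_{p^*}\|_\infty\le\sum_{x,y}|p_{xy}-p^*_{xy}|\,\|h_{xy}\|_\infty\longrightarrow0,$$

so the continuity assumption applies. There are finitely many pairs, so the almost sure limits hold for all of them at once. ∎

## 5 Discussion

**The order of the bias.** The order $1/L$ cannot be improved. Let $G$ be a single undirected edge of weight one, take $T=2$ and the pair $(v,v)$, and start at $v$. The scores alternate between $\frac12$ and $0$, and $\omega=\frac14$. For odd $n$ the bias is exactly $1/(4n)$. Inequality (6) with $\phi=0$ bounds it by $1/(2n)$. This bipartite case with odd $L-T$ lies outside the spectral bound of [1].

**The size of $\kappa$.** We chose $\kappa$ to keep the proof short, and it can be much larger than the hitting-time constant of [6]. It can be reduced by delaying both walks, as in shift-coupling [7]. The equality in (5) holds at every vertex and for every delay, so $\|g-P^kg\|_\infty\le k$. Let $x,y$ be as in Lemma 2, and suppose that $(P^k)_{x\cdot}$ and $(P^l)_{y\cdot}$ are at total variation distance $1-\delta<1$. Then

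$$g(x)-g(y)\le k+l+(1-\delta)\big(g(x)-g(y)\big).$$

Each ratio in the definition of $\kappa$ may therefore be replaced by any such $(k+l)/\delta$ for that pair of vertices. This quantity involves neither the period nor the number of vertices explicitly.

## 6 Conclusion

We reproved the convergence theorem of [1] with its stated constants and in its full generality. Inequality (5) replaces the case analysis behind the $1/L$ rate. Together with Hoeffding's inequality, it gives the concentration bound and the almost sure limits without any appeal to the limit theory of Markov chains.

## Appendix: Proof of Hoeffding's Inequality

We give the standard argument [14], noting why (3) is strict.

Let $\xi\in[0,1]$ have mean $p$. By convexity, $\mathbb Ee^{t\xi}\le1-p+pe^t$. The function $\psi(t)=\log(1-p+pe^t)$ satisfies $\psi(0)=0$, $\psi'(0)=p$ and $\psi''=\psi'(1-\psi')\le\frac14$. Hence $\mathbb Ee^{t\xi}\le e^{tp+t^2/8}$.

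Put $t=4(\varepsilon-U)>0$ and $R=\exp\big(t\sum_i(Y_i-a-\varepsilon)\big)$. Apply the preceding bound conditionally to $Y_N,\dots,Y_1$ in turn. Each conditional mean is at most $a+U$, so

$$\mathbb ER\le\exp\Big(N\big(t^2/8-t(\varepsilon-U)\big)\Big)=e^{-2N(\varepsilon-U)^2}.$$

Since $\mathbf 1\{R>1\}<R$ everywhere,

$$\mathbb P\Big(\frac1N\sum_iY_i-a>\varepsilon\Big)=\mathbb P(R>1)<e^{-2N(\varepsilon-U)^2}.$$

The same argument for $1-Y_i$ and $1-a$ bounds the lower tail. Adding the two bounds gives (3). ∎

## References

[1] D. Kloepfer, A. I. Aviles-Rivero and D. Heydecker, "Delving into deep walkers: A convergence analysis of random-walk-based vertex embeddings," arXiv:2107.10014, 2021.

[2] B. Perozzi, R. Al-Rfou and S. Skiena, "DeepWalk: Online learning of social representations," *Proc. KDD*, 2014, pp. 701–710.

[3] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang and J. Tang, "Network embedding as matrix factorization: Unifying DeepWalk, LINE, PTE, and node2vec," *Proc. WSDM*, 2018, pp. 459–467.

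[4] J. Qiu, C. Wang, B. Liao, R. Peng and J. Tang, "A matrix Chernoff bound for Markov chains and its application to co-occurrence matrices," *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[5] C. Harker and A. Bhaskara, "Convergence guarantees for the DeepWalk embedding on block models," arXiv:2410.20248, 2024.

[6] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits," arXiv:2001.01199, 2020.

[7] G. O. Roberts and J. S. Rosenthal, "Shift-coupling and convergence rates of ergodic averages," *Stochastic Models*, vol. 13, 1997.

[8] J. G. Kemeny and J. L. Snell, *Finite Markov Chains*. Van Nostrand, 1960.

[9] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statistics & Probability Letters*, vol. 56, pp. 143–146, 2002.

[10] D. W. Stroock, *An Introduction to Markov Processes*. Springer, 2005.

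[11] O. Kachaiev, "A short operator proof of Hoeffding inequalities for Markov chains," arXiv:2609.23098, 2026.

[12] L. Lovász, "Random walks on graphs: A survey," *Combinatorics, Paul Erdős is Eighty*, vol. 2, 1993.

[13] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Annals of Applied Probability*, vol. 14, pp. 958–970, 2004.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

[15] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Mathematical Journal*, vol. 19, pp. 357–367, 1967.
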